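# Each Token Is Worth Half of the Last: The Minimax Error of Residual and Additive Quantization on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual, additive and product quantizers replace one large codebook by several small ones whose codewords are summed. Counting bits suggests that $T$ tokens from codebooks of size $K$ can replace one token from a codebook of size $K^T$. We determine what they can replace in terms of worst-case quantization error, when the data lie on a manifold of bounded curvature and the number of bits per normal coordinate is bounded. First, we prove that jointly optimized codebooks of sizes $K_1\ge\dots\ge K_T$ are equivalent, up to constant factors, to a single codebook of size $K_1K_2^{1/2}K_3^{1/4}\cdots$. For equal sizes this is $K^{2-2^{1-T}}$, so no fixed number of summed tokens is worth even one squaring of the codebook. The lower bound holds for arbitrary codewords and arbitrary encoders. Second, we show that for two tokens the same law holds, up to a logarithm, on every sufficiently curved manifold. On the circle the optimal error is $K^{-3+o(1)}$, whereas one codebook of size $K^2$ attains order $K^{-4}$. Third, we show that the loss comes from summation: two tokens that interact through a local linear map do match the squared codebook.

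## 1 Introduction

Codebooks built from sums are widely used in image tokenization (Lee et al., 2022), audio coding (Zeghidour et al., 2022) and vector search (Jégou et al., 2011; Babenko & Lempitsky, 2014). They offer $K^T$ reconstructions while storing only $TK$ vectors. A designer therefore needs an exchange rate between token count and codebook size.

Two results of Anonymous (n.d.) make this question precise. Their Finding 1 observes that doubling the token count and squaring the codebook size give the same number of bits, and their Table 6 reports similar errors for the two choices. Their Proposition 3 identifies the advantage of vector quantization (VQ): on data of intrinsic dimension $s$, its error decays as $K^{-2/s}$, with an exponent that ignores the ambient dimension. A later version of that work cautions that equal rates need not give equal errors (Fang et al., 2026). This leaves open how much of the advantage of VQ survives when one token is split into several. We answer this in three parts.

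First, we find the exchange rate. On $s$-dimensional manifolds of bounded curvature, the minimax error of $T$ summed tokens has order
$$\big(K_1K_2^{1/2}K_3^{1/4}\cdots K_T^{2^{1-T}}\big)^{-2/s}.$$
The upper and lower bounds match without logarithmic factors whenever the total number of bits is at most a constant times the codimension. The main difficulty is the lower bound, which must exclude every possible cancellation among the codewords.

Second, we examine individual sources. Any smooth graph obeys the lower bound at all large $K$, up to logarithms, after an arbitrarily small random perturbation. For two tokens no perturbation is needed, and curvature alone determines the exponent.

Third, we locate the cause of the loss. Greedy residual encoding already attains the minimax rate, given four spare coordinates, so better search cannot improve it. A decoder in which the first token chooses a linear map for the second does improve it.

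The contributions are:

1. **An exact exchange rate.** Theorem 1 gives the minimax error for every number of tokens and every choice of codebook sizes. Its lower bound covers every Hölder smoothness $r>1$, and it is sharp for $r\le2$.

2. **Lower bounds for fixed sources.** Theorems 2 and 3 show that the loss occurs for randomly perturbed manifolds and for explicit ones, including every compact $C^2$ curve with a point of nonzero curvature.

## 2 Background

### 2.1 Vector Quantization

For a distribution $\mathbb P$ on $\mathbb R^d$ and $X\sim\mathbb P$, let
$$\mathcal E^*_{\rm VQ}(\mathbb P,K)=\inf_{|\phi|\le K}\mathbb E\,\mathrm{dist}(X,\phi)^2 .$$
For the uniform distribution on a compact $s$-dimensional manifold, covering and volume estimates show that this has order $K^{-2/s}$. See Graf & Luschgy (2000) for the general theory.

### 2.2 Additive, Residual and Product Quantization

Additive quantization (AQ), also called direct-sum quantization, reconstructs $X$ as a sum with one term from each of $T$ codebooks (Barnes & Frost, 1993; Babenko & Lempitsky, 2014). Its optimal error is
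$$\mathcal E^*_{\rm AQ}(\mathbb P;K_1,\dots,K_T)=\inf_{|\phi_t|\le K_t}\mathbb E\,\mathrm{dist}(X,\phi_1+\dots+\phi_T)^2 .$$

Residual quantization (RQ) has the same decoder, but chooses at each stage the codeword nearest to the current residual (Juang & Gray, 1982). Product and scalar quantization place the codebooks in orthogonal subspaces. A lower bound for AQ applies to all these methods, including versions with a shared codebook, a nonlinear encoder or an affine output layer.

### 2.3 Earlier Theory

Sum codebooks attain the rate-distortion function of i.i.d. Gaussian sources (Venkataramanan et al., 2014). Erdmann & Vary (2004) bound the penalty of multistage quantization from above under high-rate assumptions. Codebooks that depend on earlier tokens were studied by Lee et al. (1991) and perform well in practice (Huijben et al., 2024). These works do not give the optimal error of sum codebooks on manifolds.

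The closest construction comes from computer arithmetic. Bipartite and multipartite table methods evaluate a function by adding a tabulated value to several tabulated linear corrections (Das Sarma & Matula, 1995; de Dinechin & Tisserand, 2005). Our upper bound is a multivariate version of that construction with an optimized allocation of digits. Our main contribution is the proof that no other sum codebook does better.

For two planar sets of size $K$, a convexly independent subset of their sum has $O(K^{4/3})$ points (Eisenbrand et al., 2008). That bound concerns points lying exactly on a curve. Quantization only needs points near the curve, and the relevant exponent turns out to be $3/2$.

## 3 On Lower Bounds for Summed Tokens

**Challenges.** Counting reconstructions gives only the bound associated with $K^T$ points. Counting parameters gives a ceiling near $(TK)^2$, whose exponent does not depend on $T$. Following the residual from stage to stage is also insufficient. In a jointly optimized code the partial sums need not approximate the data, and large codewords may cancel.

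**Solutions.** We study which data points share which tokens. After fixing a suitable set of tokens, the remaining ones are well spread among the points that agree on the fixed ones. A small random sample of codewords then contains all the remaining tokens of two such points, in each of many regions of the manifold. Subtracting the two reconstructions cancels the fixed tokens and reveals a tangent direction. Thus a few vectors would describe many independent tangent directions, which is impossible for a random manifold.

This argument adapts cell sampling from data-structure lower bounds (Panigrahy et al., 2010; Larsen, 2012), and its recursion resembles the cell-probe elimination of Pătraşcu & Thorup (2006). Passing to a well-spread subfamily is familiar from work on sunflowers (Alweiss et al., 2021).

## 4 The Exchange Rate Between Tokens and Codebook Size

### 4.1 Quantities

**Definition 1.** *Let $r>1$ and $\bar r=\lceil r\rceil-1$. For a vector-valued map $f$ on $[0,1]^s$, let $\|f\|_r$ be the largest of the numbers $\sup\|D^kf\|$, $1\le k\le\bar r$, and the $(r-\bar r)$-Hölder constant of $D^{\bar r}f$, all in Euclidean operator norm. The class $\mathcal P_r(s,d)$ consists of the distributions supported on $f([0,1]^s)\subset\mathbb R^d$ for some $f$ with $\|f\|_r\le1$.*

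The case $r=2$ is our model of bounded curvature. The minimax lower bounds use only embedded graphs.

**Definition 2.** *Let $K_1\ge\dots\ge K_T\ge1$ and $\theta=1-1/r$. The nominal and effective codebook sizes are*
$$K_{\rm tot}=\prod_{t=1}^TK_t,\qquad K_{\rm eff}=\prod_{t=1}^TK_t^{\,\theta^{t-1}}.$$
*For $d>s$, the number of bits per normal coordinate is $\beta=(\log_2K_{\rm tot})/(d-s)$.*

For equal sizes, $K_{\rm eff}=K^{\alpha_T}$ with $\alpha_T=r(1-\theta^T)$. Unless stated otherwise, positive constants $c,C$ depend only on $r,s,T$. In particular, they do not depend on $d$ or on the codebook sizes.

### 4.2 The Minimax Error

**Theorem 1.** *Let $d>s\ge1$ and $K_1\ge\dots\ge K_T\ge1$.*

*(a) If $1<r\le2$, then*
$$\sup_{\mathbb P\in\mathcal P_r(s,d)}\mathcal E^*_{\rm AQ}(\mathbb P;K_1,\dots,K_T)\le C\,K_{\rm eff}^{-2/s}.$$

*(b) For every $r>1$,*
$$\sup_{\mathbb P\in\mathcal P_r(s,d)}\mathcal E^*_{\rm AQ}(\mathbb P;K_1,\dots,K_T)\ge c\,2^{-10\beta}K_{\rm eff}^{-2/s}.$$

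Appendices A and B prove the two parts. For $r\le2$ the bounds match when $\beta$ is bounded, which requires an ambient dimension only logarithmic in the codebook sizes. Taking $r=2$ gives the following conclusion.

**Finding 1.** *At bounded curvature and a bounded number of bits per normal coordinate, a bit in the $t$-th largest codebook is worth $2^{1-t}$ bits of unstructured VQ in the minimax error.*

Table 1: The size of one VQ codebook that matches $T$ summed tokens of size $K$, for $r=2$ and up to constants.

| Tokens | 1 | 2 | 3 | 4 | $T$ |
|---|---|---|---|---|---|
| Same number of bits | $K$ | $K^2$ | $K^3$ | $K^4$ | $K^T$ |
| Same minimax error | $K$ | $K^{3/2}$ | $K^{7/4}$ | $K^{15/8}$ | $K^{2-2^{1-T}}$ |

### 4.3 Fixed Sources

The hard source in Theorem 1 may depend on the codebook sizes. At the cost of a logarithmic factor, one source works for all large sizes.

**Theorem 2.** *Fix $r>1$, $d>s$, $T\ge1$ and $0<\varepsilon<1$. There is a random map $G:[0,1]^s\to\mathbb R^{d-s}$ with $\|G\|_r\le\varepsilon$ that has the following property. Let $\|F_0\|_r\le1-\varepsilon$, let $U$ be uniform on $[0,1]^s$, and, given $G$, let $\mathbb P$ be the law of $(U,F_0(U)+G(U))$. Almost surely, for all sufficiently large $K$,*
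$$\mathcal E^*_{\rm AQ}(\mathbb P;K,\dots,K)\ge\frac{c\,\varepsilon^2}{(\log K)^4}\,K^{-2\alpha_T/s-10T/(d-s)} .$$

The proof is in Appendix B. For two tokens, we can remove both the randomness and the correction involving $d$.

**Theorem 3.** *Let $\mathbb P$ have a positive continuous density on a compact $s$-dimensional $C^2$ submanifold of $\mathbb R^d$. Suppose that at some interior point the second fundamental form satisfies $\mathrm{II}(v,w)\ne0$ for all nonzero tangent vectors $v,w$. Then, for $K_1\ge K_2\ge1$,*
$$\frac{c_{\mathbb P}}{(\log 2K_1)^{1/s}}\big(K_1K_2^{1/2}\big)^{-2/s}\le\mathcal E^*_{\rm AQ}(\mathbb P;K_1,K_2)\le C_{\mathbb P}\big(K_1K_2^{1/2}\big)^{-2/s}.$$

The proof is in Appendix C. The hypothesis holds for every curve with a point of nonzero curvature, and for the graph of $u\mapsto uu^\top$ for every $s$. Some hypothesis is necessary: on a product of two circles, one token per circle attains the order of $\mathcal E^*_{\rm VQ}(\mathbb P,K^2)$.

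## 5 Consequences for Quantizer Design

**Better search does not improve the minimax rate.** The next result applies, in particular, to the hard sources of Theorem 1.

**Proposition 1.** *Let $1<r\le2$, $\|f\|_r\le1$ and $|f(u)-f(v)|\ge|u-v|/2$ for all $u,v$. Append four zero coordinates to $f$. There are codebooks of sizes at most $K_1,\dots,K_T$ for which greedy residual encoding has squared error at most $CK_{\rm eff}^{-2/s}$ at every $f(u)$.*

**Interaction, higher rates and smoothness can help.** The following elementary constructions show the role of each assumption in Finding 1. The first uses the idea of local linear coding (Kambhatla & Leen, 1997).

**Proposition 2.** *Let $\mathbb P\in\mathcal P_r(s,d)$, and let every token take at most $K$ values.*

*(a) For $r=2$, a two-token decoder $(i,j)\mapsto a_i+B_iv_j$, with $B_i\in\mathbb R^{d\times s}$ and $v_j\in\mathbb R^s$, attains error $O(K^{-4/s})$.*

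*(b) For $r\le2$, $T$ summed tokens attain error $O\big(K^{-2\sum_{t=1}^T\max\{\theta^{t-1}/s,\,1/d\}}\big)$.*

*(c) For every $r>1$ and $0<\varepsilon<1$, some number $T(r,s,\varepsilon)$ of summed tokens attains error $O(K^{-2r(1-\varepsilon)/s})$.*

Both propositions are proved in Appendix D. The decoder in (a) stores $(s+1)K$ vectors of $\mathbb R^d$. At bounded $\beta$, its worst-case error is polynomially smaller than that of any fixed number of summed tokens. Part (b) shows that the dependence on $\beta$ cannot be deleted from Theorem 1(b). Part (c) shows that the ceiling $\alpha_T<r$ is approached at every smoothness.

## 6 Conclusion

We determined the minimax error of sum codebooks on manifolds of bounded curvature at bounded rate per normal coordinate. Each additional token contributes half as much to the error exponent as the previous one, however the codebooks are trained or searched. Splitting a token therefore preserves the bit budget but gives up part of the ability of VQ to exploit intrinsic dimension. For two tokens, a local linear map in the decoder recovers all of it.

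# Appendix

## A Proof of Theorem 1(a)

Write $[T]=\{1,\dots,T\}$. For $R=\{t_1<\dots<t_k\}\subseteq[T]$, define
$$\log M_R=\frac1r\sum_{i=1}^k\theta^{i-1}\log K_{t_i}.$$
Thus $M_\emptyset=1$ and $M_{[T]}^r=K_{\rm eff}$. The next lemma also holds for real $K_t\ge1$.

**Lemma 1.** *For $t\in R$, we have $M_R\ge M_{R\setminus\{t\}}$ and*
$$M_R^r\ge K_t\,M_{R\setminus\{t\}}^{r-1},\tag{1}$$
*with equality in (1) if $t=\min R$. For nonempty $R$, we also have $K_T^{1/r}\le M_R\le K_{\min R}$.*

*Proof.* By the rearrangement inequality, reordering $t_1,\dots,t_k$ cannot increase the defining sum. Moving $t$ to the end gives monotonicity. Moving it to the front gives (1), since $r\theta=r-1$. The last bounds follow by keeping only the first term, and from $\sum_{i\ge0}\theta^i=r$. $\square$

**Scales.** To allow for rounding, put $K_t'=\max\{1,2^{-s}K_t\}$. This changes $K_{\rm eff}$ by a bounded factor. Let $M_t=M_{\{t,\dots,T\}}$ be computed from the $K'_t$, with $M_{T+1}=1$. Set
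$$\delta=M_1^{-r/s},\qquad h_t=M_t^{-1/s},\qquad\lambda_t=\delta\,h_{t+1}^{-(r-1)}\quad(0\le t\le T).$$
Lemma 1 gives
$$\delta=\lambda_T\le\dots\le\lambda_0=h_1\le\dots\le h_T\le1,\qquad h_t^{-s}\Big(\frac{\lambda_{t-1}}{\lambda_t}\Big)^s=K_t'.\tag{2}$$
In particular, $\lambda_1^{-s}=K'_1$. A hat will denote rounding up to an integer power of two.

**Codebooks.** Use nested dyadic partitions of $[0,1]^s$. For a point $u$, let $u_t$ and $x_t$ be the lower corners of its cubes of sides $\hat\lambda_t$ and $\hat h_t$. Reconstruct $f(u)$ as
$$f(u_1)+\sum_{t=2}^TDf(x_t)(u_t-u_{t-1}).$$
The first term takes at most $K_1'\le K_1$ values. By (2), the $t$-th term takes at most $2^sK_t'=K_t$ values if $K_t'>1$. If $K_t'=1$, then $\lambda_{t-1}=\lambda_t$ and the term is zero.

**Error.** Both $u_t$ and $u_{t-1}$ lie in the $\hat h_t$-cube with corner $x_t$. Since $Df$ is $(r-1)$-Hölder,
$$|f(u_t)-f(u_{t-1})-Df(x_t)(u_t-u_{t-1})|\le Ch_t^{r-1}\lambda_{t-1}=C\delta .$$
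Also $|f(u)-f(u_T)|\le C\delta$. Summing bounds the reconstruction error by $C\delta\le CK_{\rm eff}^{-1/s}$ at every $u$. $\square$

## B Proofs of Theorem 1(b) and Theorem 2

Throughout this appendix, $n=d-s$, and $M_R$ is computed from the original sizes $K_t$.

### B.1 Two Probabilistic Lemmas

A *symbol* is a pair $(t,k)$ with $k\in[K_t]$. It names one codeword.

**Lemma 2.** *Let $R\subseteq[T]$ be nonempty and let $p_t\in(0,1]$ for $t\in R$. Write $p_S=\prod_{t\in S}p_t$. Let each point $u$ of a nonempty finite set $D$ carry symbols $(t,z_t(u))$, $t\in R$. Suppose that for every $u\in D$ and nonempty $S\subseteq R$, at most $Vp_S$ points of $D$ agree with $u$ on $S$. Keep each symbol $(t,k)$ independently with probability $p_t$. Then some point has all its symbols kept with probability at least $(1+2^TV/|D|)^{-1}$.*

*Proof.* Let $Z$ count these points, so that $\mathbb EZ=|D|p_R$. Two points that agree exactly on $S$ are both counted with probability $p_R^2/p_S$. Hence $\mathbb EZ^2\le|D|p_R^2(|D|+2^TV)$. Now apply $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

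**Lemma 3.** *Let $Y\in\mathbb R^q$ have independent coordinates, each bounded in absolute value by $\sqrt s$ and with density at most $\sqrt s/2$. For an affine subspace $W$ of dimension $k\le q/5$ and $0<\epsilon\le1$,*
$$\Pr\big(\mathrm{dist}(Y,W)\le\epsilon\sqrt q\big)\le(4s\,\epsilon^{4/5})^q .$$

*Proof.* On this event, $Y$ lies in an orthogonal product of a $k$-dimensional ball of radius $\sqrt{sq}$ and a $(q-k)$-dimensional ball of radius $\epsilon\sqrt q$. A $j$-dimensional ball of radius $\sqrt q$ has volume at most $(2\pi)^{j/2}e^{q/2}$, since the centered ball has standard Gaussian measure at most one. The probability is therefore at most
$$(\sqrt s/2)^q\,s^{k/2}\epsilon^{q-k}(2\pi)^{q/2}e^q\le(4s\,\epsilon^{4/5})^q.\qquad\square$$

### B.2 The Random Manifold

Fix the constants
$$\gamma=2^{-T-3},\quad\eta=\gamma/s,\quad c_1=\Big(1+\frac{2^{T+1}}\gamma\Big)^{-1},\quad A=\frac{10T+1}{c_1^2\gamma},\quad C_s=(4\sqrt s+1)^s .$$
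The *core* of a cube is the concentric closed cube with $1-\eta$ times its side length. Fix a smooth function $\psi$, compactly supported in $(-\frac12,\frac12)^s$, that equals one on the core of that cube.

Independently for every dyadic cube $Q$, let $\Xi_Q$ be an $n\times s$ matrix with independent entries uniform on $[-(ns)^{-1/2},(ns)^{-1/2}]$. Then $\|\Xi_Q\|\le1$. For $j\ge0$ and $h=2^{-j}$, define
$$G_j(u)=h^{r-1}\sum_{Q\text{ of side }h}\psi\Big(\frac{u-c_Q}h\Big)\,\Xi_Q(u-c_Q),$$
where $c_Q$ is the center of $Q$.

The summands have disjoint supports, so $\|D^kG_j\|\le Ch^{r-k}$ for $k\le\bar r+1$. Consequently,
$$\|D^{\bar r}G_j(u)-D^{\bar r}G_j(v)\|\le Ch^{r-\bar r}\min\{1,|u-v|/h\}\le C|u-v|^{r-\bar r}.$$
Thus $\|G_j\|_r\le C_0$ for a constant $C_0\ge1$ independent of $j$ and $n$. If $u,u'$ lie in the core of the same cube $Q$ of side $h$, then
$$G_j(u)-G_j(u')=h^{r-1}\Xi_Q(u-u').\tag{3}$$

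Take a deterministic map $F_0$ and weights $w_j\ge0$ with $\|F_0\|_r+C_0\sum_jw_j\le1$. Put $F=F_0+\sum_jw_jG_j$. Let $\mathbb P_F$ be the law of $(U,F(U))$ for uniform $U$.

For nonempty $R\subseteq[T]$, define $h_R=2^{-j_R}$ by
$$AM_R\le h_R^{-s}<2^sAM_R .\tag{4}$$
The smallest of these scales is $h_*=h_{[T]}$.

**Proposition 3.** *Suppose $w:=\min_{R\ne\emptyset}w_{j_R}>0$. With probability at least $1-\exp(-K_T^{1/r})$,*
$$\mathcal E^*_{\rm AQ}(\mathbb P_F;K_1,\dots,K_T)\ge c\,w^2K_{\rm tot}^{-10/n}K_{\rm eff}^{-2/s}.$$

To prove this, set
$$\Lambda=C_2\,w^{-1}K_{\rm tot}^{5/n},\qquad V_R=\Lambda^sM_R^{r-1}.$$
The constant $C_2$ will be chosen in B.4, large enough that also $C_2^s>C_s$ and $(\gamma/2)^{1/s}C_2\ge3$. Note that $\Lambda\ge C_2$. Choose a dyadic $\delta$ such that $N=\delta^{-s}$ satisfies
$$2^{s+2}A\Lambda^sK_{\rm eff}\le N<2^{2s+2}A\Lambda^sK_{\rm eff}.\tag{5}$$
Then $\delta\le h_*$. Let $\Gamma$ be the set of centers of the $N$ dyadic cubes of side $\delta$, and put
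$$\rho_R=\frac\delta3\,(\gamma V_R/2)^{1/s}\ge\delta .$$
By (5), it suffices to show that, with the stated probability, no code has error below $\delta^2/4$.

A *pattern* of type $(R,J)$, where $R\neq\emptyset$, consists of points $u_i,u_i'\in\Gamma$ and tuples $z_i,z_i'\in\prod_{t\in R}[K_t]$, for $1\le i\le J$, such that:

- $u_i$ and $u_i'$ lie in the core of a dyadic cube $Q_i$ of side $h_R$, and the $Q_i$ are distinct;
- $|u_i-u_i'|\ge\rho_R$;
- the tuples together use at most $J/5$ distinct symbols.

We say that $F$ *realizes* the pattern if there are vectors $a_{t,k}\in\mathbb R^n$ with
$$\Big|F(u_i)-F(u_i')-\sum_{t\in R}\big(a_{t,z_{i,t}}-a_{t,z'_{i,t}}\big)\Big|\le4\sqrt s\,\delta\qquad(1\le i\le J).\tag{6}$$

### B.3 An Accurate Code Produces a Pattern

**Lemma 4.** *Fix $F$. If some additive code has error below $\delta^2/4$ on $\mathbb P_F$, then $N\le2C_sK_{\rm tot}$, and $F$ realizes a pattern with $J\ge K_T^{1/r}$.*

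*Proof.* **Step 1: Discretization.** By Markov's inequality, at least $3N/4$ of the $\delta$-cubes contain a point whose graph point is within $\delta$ of the sum codebook. The graph map is $\sqrt2$-Lipschitz. Hence the graph points over the centers of these cubes are within $2\sqrt s\,\delta$ of the sum codebook.

In a dyadic cube of side $h\ge\delta$, at most a fraction $\eta$ of the grid points are closer than $\eta h/2$ to a given face. Indeed, at most $2x$ integers $i\ge1$ satisfy $i-\frac12<x$. There are $2s$ faces and fewer than $2^T$ scales $h_R$. So at most $2^{T+1}s\eta N=N/4$ grid points miss a core at one of these scales.

We obtain a set $\Omega\subseteq\Gamma$ with $|\Omega|\ge N/2$. Every $u\in\Omega$ lies in a core at each scale $h_R$, and has a tuple $z(u)$ whose reconstruction is within $2\sqrt s\,\delta$ of $(u,F(u))$. The first $s$ coordinates show that each tuple serves at most $C_s$ points. This proves $N\le2C_sK_{\rm tot}$.

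**Step 2: Fixing tokens.** For $R\subseteq[T]$, the *$R$-class* of $u\in\Omega$ consists of the points of $\Omega$ that lie in the same $h_*$-cube as $u$ and have the same tokens outside $R$. Call $u$ *$R$-heavy* if this class has at least $V_R$ points.

No point is $\emptyset$-heavy, because $V_\emptyset=\Lambda^s>C_s$. By (4) and (5), at most $h_*^{-s}V_{[T]}\le N/4$ points of $\Omega$ fail to be $[T]$-heavy. For each remaining point, choose an inclusion-minimal set for which it is heavy. Some nonempty set $R$ is chosen by a set $\Omega'$ of at least $2^{-T}N/4=2\gamma N$ points. Fix this $R$.

At most $N/V_R$ of the $R$-classes meet $\Omega'$. Those with fewer than $\gamma V_R$ points of $\Omega'$ account for at most $\gamma N$ of its points. The others therefore account for at least $\gamma N$ points. Each class lies in one $h_R$-cube, and each such cube has $Nh_R^s$ grid points. Hence at least
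$$\gamma h_R^{-s}\ge\gamma AM_R$$
cubes $Q$ of side $h_R$ contain a set $D_Q\subseteq\Omega'$ that lies in a single $R$-class and has $|D_Q|\ge\gamma V_R$.

**Step 3: The remaining tokens are spread.** For $t\in R$, put $p_t=\min\{1,M_R/K_t\}$. If $t\in R'\subseteq R$, Lemma 1 gives
$$\frac{V_{R'\setminus\{t\}}}{V_{R'}}\le\min\Big\{1,\frac{M_{R'}}{K_t}\Big\}\le p_t .$$
Removing elements one at a time yields $V_{R\setminus S}\le V_R\,p_S$ for all $S\subseteq R$.

Let $u\in D_Q$ and let $S\subseteq R$ be nonempty. The points of $D_Q$ that agree with $u$ on $S$ lie in the $(R\setminus S)$-class of $u$. By minimality of $R$, this class has fewer than $V_{R\setminus S}$ points. Thus Lemma 2 applies, with $V=V_R$, to every nonempty subset of $D_Q$. For subsets of size at least $\gamma V_R/2$, it gives success probability at least $c_1$.

**Step 4: Sampling codewords.** Draw two independent samples of the symbols $(t,k)$, $t\in R$, at rates $p_t$. The same two samples are used for all cubes.

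With probability at least $c_1$, the first sample contains all the $R$-symbols of some $u\in D_Q$. Choose the first such point in a fixed order. At most
$$(2\rho_R/\delta+1)^s\le(3\rho_R/\delta)^s=\gamma V_R/2$$
grid points are closer than $\rho_R$ to $u$. So, with conditional probability at least $c_1$, the second sample contains all the $R$-symbols of some $u'\in D_Q$ with $|u-u'|\ge\rho_R$.

Let $J$ count the cubes in which both choices succeed, and let $m$ count the symbols in the two samples. Then $\mathbb EJ\ge c_1^2\gamma AM_R$ and $\mathbb Em\le2TM_R$. By the choice of $A$,
$$\mathbb E(J-5m)\ge M_R .$$
Fix an outcome with $J\ge5m+M_R$. The successful pairs, with their tokens in $R$, form a pattern, and $J\ge M_R\ge K_T^{1/r}$.

Within each pair, the tokens outside $R$ agree. Subtracting the two reconstructions and keeping the last $n$ coordinates gives (6). $\square$

### B.4 A Random Manifold Realizes No Large Pattern

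*Proof of Proposition 3.* If $N>2C_sK_{\rm tot}$, Lemma 4 already excludes an accurate code. Assume therefore that $N\le2C_sK_{\rm tot}$.

Fix a pattern of type $(R,J)$, and condition on all $G_j$ with $j\ne j_R$. Put $v_i=u_i-u_i'$. By (3),
$$F(u_i)-F(u_i')=b_i+w_{j_R}h_R^{r-1}\,\Xi_{Q_i}v_i ,$$
where the $b_i$ are now deterministic. Define
$$Y=\big(\sqrt{ns}\;\Xi_{Q_i}v_i/|v_i|\big)_{i\le J}\in\mathbb R^{nJ}.$$
Its coordinates are independent, because the cubes are distinct and the matrices have independent rows. Each coordinate is the inner product of a unit vector with a uniform point of $[-1,1]^s$. It is therefore bounded by $\sqrt s$. Its density is at most $\sqrt s/2$, since the unit vector has an entry of absolute value at least $s^{-1/2}$.

As the vectors $a_{t,k}$ vary, the points
$$\Bigg(\frac{\sqrt{ns}}{w_{j_R}h_R^{r-1}|v_i|}\Big[\sum_{t\in R}\big(a_{t,z_{i,t}}-a_{t,z'_{i,t}}\big)-b_i\Big]\Bigg)_{i\le J}$$
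form an affine subspace $W$ of dimension at most $nJ/5$. By (4) and the definition of $\rho_R$, we have $h_R^{r-1}\rho_R\ge c\,\delta\Lambda$, with $c$ independent of $C_2$. So (6) implies
$$\mathrm{dist}(Y,W)\le\epsilon\sqrt{nJ},\qquad\epsilon=\frac{C_1}{w\Lambda}=\frac{C_1}{C_2}K_{\rm tot}^{-5/n},$$
where $C_1$ is independent of $C_2$.

Choose $C_2$ so large that
$$4s(C_1/C_2)^{4/5}\le e^{-(T+1)}(2C_s)^{-2}.$$
By Lemma 3 and $n\ge1$, the pattern is realized with probability at most
$$e^{-(T+1)J}(2C_s)^{-2J}K_{\rm tot}^{-4J}.$$
The number of patterns of type $(R,J)$ is at most $(NK_{\rm tot})^{2J}\le(2C_s)^{2J}K_{\rm tot}^{4J}$. Hence some pattern with $J\ge K_T^{1/r}$ is realized with probability at most
$$2^T\sum_{J\ge K_T^{1/r}}e^{-(T+1)J}\le\exp(-K_T^{1/r}).$$
Outside this event, Lemma 4 shows that every code has error at least $\delta^2/4$. $\square$

### B.5 Choice of Weights

*Proof of Theorem 1(b).* Take $F_0=0$. Put $w_j=2^{-T}/C_0$ at the levels $j_R$, and $w_j=0$ elsewhere. Proposition 3 supplies a map $F$ satisfying its bound, and $K_{\rm tot}^{-10/n}=2^{-10\beta}$. The law of $\frac12(U,F(U))$ belongs to $\mathcal P_r(s,d)$, and this scaling divides the error by four. $\square$

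*Proof of Theorem 2.* Take $w_j=\varepsilon/(2C_0(1+j)^2)$ and $G=\sum_jw_jG_j$. For equal sizes $K\ge2$, we have $j_R\le C\log K$, so $w\ge c\,\varepsilon/(\log K)^2$. The failure probabilities $\exp(-K^{1/r})$ are summable over $K$. The Borel–Cantelli lemma completes the proof. $\square$

## C Proof of Theorem 3

Constants in this appendix may depend on $\mathbb P$.

For the upper bound, cover the manifold by $m$ patches, each with a parametrization satisfying $\|f\|_2<\infty$. We may assume $K_1\ge m$. Rescale each patch and apply Appendix A with sizes $\max\{1,\lfloor K_t/m\rfloor\}$. Then take unions of the codebooks. If $K_2<m$, every second codebook is $\{0\}$.

The lower bound counts paths of length two, following Kővári et al. (1954). It also uses the familiar small overlap between a curved graph and its translates; for planar curves see Iosevich et al. (2026, Theorem 2.3). We prove the form needed here.

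**Step 1: A labelled graph.** After a rigid motion, the manifold contains the graph of a $C^2$ map $F$ near $0\in\mathbb R^s$, with $D^2F(0)=\mathrm{II}$. By compactness of the unit sphere, $|D^2F(0)(v,w)|\ge2\kappa|v||w|$ for some $\kappa>0$. Choose $\rho_0$ so that $\|D^2F(u)-D^2F(0)\|\le\kappa$ for $|u|\le4\rho_0$.

Consider a code with error $\mathcal E>0$, and put $\delta=C\sqrt{\mathcal E}$ for a large constant $C$. We may assume that $\delta$ is small. By Markov's inequality and rounding, at least $c\delta^{-s}$ points $u\in\delta\mathbb Z^s$ with $|u|\le\rho_0$ have a pair of codewords $(a,b)$ with
$$|(u,F(u))-a-b|\le C\delta.$$
Each pair serves $O(1)$ such points. Keeping one point per pair gives a simple bipartite graph on the two codebooks with $N\asymp\delta^{-s}$ edges. Its edges $e$ have distinct labels $u_e\in\delta\mathbb Z^s$. We will prove
$$N^2\le CK_1^2K_2\log(1/\delta).\tag{7}$$
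Since $N\le K_1^2$, we have $\log(1/\delta)\le C\log2K_1$, so (7) implies the theorem. In proving (7), we may assume $N>16K_1$.

**Step 2: Common neighbors.** Fix two vertices $a,a'$ on the same side, and let $\delta\le\rho\le2\rho_0$. We claim that at most $C\rho^{-s}$ paths $e=ab$, $e'=a'b$ satisfy $\rho\le|u_e-u_{e'}|<2\rho$.

If $\rho\le C'\delta$ for a constant $C'$, this follows from $N\le C\delta^{-s}$. Otherwise write $a-a'=(v,y)$ with $v\in\mathbb R^s$. Any such path gives $u_e-u_{e'}=v+O(\delta)$. For large $C'$ this implies $\rho/2\le|v|\le3\rho_0$. It also gives
$$\Phi(u_e)=y+O(\delta),\qquad\text{where }\Phi(u)=F(u)-F(u-v).$$
For $|u|,|\tilde u|\le\rho_0$,
$$|\Phi(u)-\Phi(\tilde u)|=\Big|\int_0^1\!\!\int_0^1D^2F\big(\tilde u+\sigma(u-\tilde u)-\tau v\big)(v,u-\tilde u)\,d\sigma\,d\tau\Big|\ge\kappa|v||u-\tilde u| .$$
Thus the possible labels $u_e$ form a set of diameter at most $C\delta/\rho$. This proves the claim.

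**Step 3: Many paths at one scale.** Call the sides $\mathcal A,\mathcal B$, with size bounds $K_{\mathcal A},K_{\mathcal B}$. Put $k_{\mathcal A}=N/(16K_{\mathcal A})>1$. For an edge $e$, let $\rho_{\mathcal A}(e)$ be the smallest radius of a closed ball around $u_e$ that contains the labels of at least $k_{\mathcal A}$ edges with the same $\mathcal A$-endpoint as $e$. Set it to $\infty$ if no such ball exists. Define $k_{\mathcal B}$ and $\rho_{\mathcal B}$ likewise. All these radii are at least $\delta$.

Name the sides so that at least $N/2$ edges satisfy $\rho_{\mathcal A}(e)\le\rho_{\mathcal B}(e)$. By Cauchy–Schwarz, at least $N^2/(4K_{\mathcal B})$ ordered pairs $(e,e')$ of these edges share a $\mathcal B$-endpoint. At most $2Nk_{\mathcal B}=N^2/(8K_{\mathcal B})$ of the pairs have
$$|u_e-u_{e'}|<\max\{\rho_{\mathcal B}(e),\rho_{\mathcal B}(e')\}.$$
Discard those, and sort the rest by dyadic distance. For some $\rho\in[\delta,2\rho_0]$, at least $cN^2/(K_{\mathcal B}\log(1/\delta))$ pairs satisfy
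$$\rho\le|u_e-u_{e'}|<2\rho,\qquad\rho_{\mathcal A}(e)<2\rho,\qquad\rho_{\mathcal A}(e')<2\rho .\tag{8}$$

**Step 4: Few possible endpoints.** Partition $\mathbb R^s$ into cubes of side $\rho$. Call $(a,Q)$ *active* if $a\in\mathcal A$ has an edge $e$ with $u_e\in Q$ and $\rho_{\mathcal A}(e)<2\rho$. In that case, at least $k_{\mathcal A}$ edges at $a$ have labels within $2\rho$ of $Q$.

Each edge is counted in this way for $O(1)$ cubes. So there are at most $CN/k_{\mathcal A}\le CK_{\mathcal A}$ active pairs. Since the labels are distinct grid points, a fixed cube is active for at most
$$C(\rho/\delta)^s/k_{\mathcal A}\le C\rho^sK_{\mathcal A}$$
vertices.

The endpoints of a path satisfying (8) are active in cubes within $2\rho$ of each other. There are thus at most $C\rho^sK_{\mathcal A}^2$ possible pairs of endpoints. By Step 2, at most $CK_{\mathcal A}^2$ paths satisfy (8). Comparing with Step 3 gives $N^2\le CK_{\mathcal A}^2K_{\mathcal B}\log(1/\delta)$. For either naming of the sides, $K_{\mathcal A}^2K_{\mathcal B}\le K_1^2K_2$. This proves (7). $\square$

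## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $B$ be a large constant, chosen below. If $K_1<B$, the single codeword $f(0)$ suffices. Otherwise give the codebook $\{0\}$ to every token with $K_t<B$, and let $T$ now count the others. Form the scales of Appendix A from $K'_t=K_t/B$. These changes alter $K_{\rm eff}$ by a bounded factor.

The four extra coordinates form two planes. For $2\le t\le T$, assign to the dyadic cubes of side $\hat h_t$ distinct points on the centered circle of radius $L$. Use one plane for even $t$ and the other for odd $t$. Write $\tau_t(x)$ for the point assigned to the cube containing $x$, and put $\tau_{T+1}=0$.

The first codebook consists of the points $f(y)-\tau_2(y)$, where $y$ is the lower corner of a $\hat\lambda_1$-cube. For $t\ge2$, the $t$-th codebook consists of the points
$$Df(x)v+\tau_t(x)-\tau_{t+1}(x),$$
where $x$ is the lower corner of an $\hat h_t$-cube, $v\in\hat\lambda_t\mathbb Z^s$, and $|v|\le(b_{t-1}+\sqrt s)\hat\lambda_{t-1}$. The constants $b_t$ are defined inductively below.

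All values of $\tau_2$ have the same norm. So on input $f(u)$, the first stage selects $y$ with $|u-y|\le b_1\hat\lambda_1$, where $b_1=2\sqrt s$. Let $x_t$ be the corner of the $\hat h_t$-cube containing $y$. We claim that before stage $t\ge2$ the residual is
$$Df(x_t)e+\zeta+\tau_t(y),\qquad|e|\le b_{t-1}\hat\lambda_{t-1},\quad\zeta\in\mathbb R^d,\quad|\zeta|\le C\delta .$$
For $t=2$ this is Taylor's formula with $e=u-y$.

At stage $t$, the term $\tau_{t+1}$ adds the same amount to every squared distance. If $L$ is large enough, the nearest codeword therefore has $x=x_t$. Some available $v$ satisfies $|e-v|\le\sqrt s\,\hat\lambda_t$. Hence the chosen $v$ satisfies
$$\tfrac12|e-v|\le|Df(x_t)(e-v)|\le\sqrt s\,\hat\lambda_t+2|\zeta| .$$
Since $\delta\le\lambda_t$, this gives $|e-v|\le b_t\hat\lambda_t$ for a constant $b_t$. For $t<T$, replacing $Df(x_t)$ by $Df(x_{t+1})$ adds an error of at most $Ch_{t+1}^{r-1}\lambda_t=C\delta$. The claim follows by induction.

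After stage $T$, the extra coordinates vanish and the residual is $O(\delta)$. By (2), the codebook sizes are at most $CK'_t$, with $C$ independent of $B$. Take $B\ge C$. $\square$

*Proof of Proposition 2.* (a) Divide $[0,1]^s$ into $\lfloor K^{1/s}\rfloor^s$ equal cubes with lower corners $y_i$. Divide each again in the same way, and let $v_j$ be the offsets of the smaller cubes. Take $a_i=f(y_i)$ and $B_i=Df(y_i)$. The rounding error and the Taylor remainder are both $O(K^{-2/s})$ in norm.

(b) Apply Appendix A to the tokens with $\theta^{t-1}/s\ge1/d$. Its error bound is uniform, so the residuals lie in a ball. A ball of radius $\rho$ in $\mathbb R^d$ can be covered by $K$ balls of radius $3\rho K^{-1/d}$. Use one such covering for each remaining token.

(c) Divide $[0,1]^s$ into at most $K^{1-\varepsilon}$ equal cubes of side $h\asymp K^{-(1-\varepsilon)/s}$. On the cube with lower corner $y$, the Taylor polynomial
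$$\sum_{|\nu|\le\bar r}\frac{\partial^\nu f(y)}{\nu!}(u-y)^\nu$$
has error $O(h^r)$. One token supplies $f(y)$. For each $\nu\ne0$, approximate $(u-y)^\nu\in[0,1]$ by $\lceil r/(s\varepsilon)\rceil$ digits in base $\lfloor K^\varepsilon\rfloor$, which we may assume is at least two. Each digit gets one token, which names the cube and the digit and so takes at most $K$ values. The truncation error is $O(K^{-r/s})=O(h^r)$. $\square$

## E Limitations

The matching bounds require $1<r\le2$ and bounded $\beta$, and their constants depend on $T$. In fixed ambient dimension and with equal sizes, the exponents in Theorem 1 differ by $10T/(d-s)$. Theorem 3 closes this gap for two tokens under its curvature hypothesis. We do not determine the exact exponent for three or more tokens when $d$ is fixed or $r>2$.

The results concern quantization error for a fixed latent distribution. They do not bound the reconstruction error of a tokenizer with a learned nonlinear decoder. They also do not contradict the measurements of Anonymous (n.d.), which concern one trained pipeline at moderate codebook sizes.
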